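\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\erank}{r}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\hS}{\widehat{\mathbf{\Sigma}}}
\newcommand{\bH}{\mathbf{H}}

\title{A short proof of the error bound for covariance estimation\\ from sub-sampled variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the unbiased covariance estimator for a sub-Gaussian vector whose coordinates are kept or erased at random, with unequal probabilities. Pavez and Ortega bounded its error in entry-wise $\ell_q$ norm. We prove their theorem from the definitions, using one Taylor estimate and Markov's inequality, with no auxiliary lemma and no quoted concentration result. The proof shows that their universal constant can be taken to be $4$, covers all $q$ on a single event, and halves the constant in their effective rank bound. Small changes give a bound that is free of the dimension, and a bound for adaptively chosen probabilities.
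\end{abstract}

\section{Introduction}
\label{sec_intro}
We consider a random vector $\mathbf{x}\in\mathbb{R}^n$ that is seen only in part: in each sample, coordinate $i$ is kept with a known probability $p_i$ and is otherwise replaced by zero. The goal is to estimate the covariance matrix of $\mathbf{x}$. The model describes data that are lost, and also data that an observer chooses not to collect.

The main theorem of Pavez and Ortega \cite[Theorem 1]{pavez2018} bounds the error of an unbiased estimator by the norm of a matrix $\bH$, which weighs the size of each product $x_ix_j$ against the chance of observing it. They use this bound to choose the $p_i$ under a sampling budget.

In this work we give a shorter, self-contained proof of the whole theorem. It rests on two observations. First, when the error is divided entry by entry by $\bH$, the probabilities cancel, and every entry becomes a centered average of variables $z$ with $\E e^{|z|}\le 2$. Second, the two terms in the claimed error rate correspond to the two requirements on the parameter $\lambda$ of an exponential moment. A suitable $\lambda$ can therefore be read off from the statement, and no tail bound has to be optimized and then inverted.

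Section \ref{sec_related} compares the argument with earlier ones. Sections \ref{sec_estimator} and \ref{sec_error} give the setting and the theorem, and Section \ref{sec_active} extends it to adaptive sampling. The complete proof of the theorem is Section \ref{sec_proof}. The extensions are proved in Section \ref{sec_ext}, and Section \ref{sec_conclusion} concludes.

\section{Related work}
\label{sec_related}
Lounici \cite{lounici2014} analyzes the estimator in spectral norm when all $p_i$ are equal. Pavez and Ortega \cite{pavez2018} allow unequal $p_i$ and use entry-wise norms. Their proof has three lemmas: a comparison of norms before and after sub-sampling, tail bounds for diagonal and off-diagonal entries, and a covering of the complement of an $\ell_1$ ball. The tail bounds quote Bernstein's inequality \cite{vershynin2018}, whose use also requires a norm bound for centered variables. The error is then divided among the entries with weights that depend on $q$, and the resulting probability bound is inverted. Their later paper \cite{pavez2019} treats data dependent sampling, with bounds in expectation and in spectral norm.

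Park, Wang and Lim \cite{park2021} bound the largest entry of the error when the erasures are dependent. In \cite[Lemma 1]{park2022}, following Zhou \cite{zhou2019}, they prove a Bernstein inequality for sub-sampled products, with a better dependence on the probabilities than that of \cite{pavez2018}. Its scale is $\Vert x_i\Vert_{\psi_2}\Vert x_j\Vert_{\psi_2}$, which can be much larger than the scale $\Vert x_ix_j\Vert_{\psi_1}$ in $\bH$, so as stated it does not give the theorem considered here.

Pinelis \cite{pinelis2022} has the shortest derivation of the sub-exponential Bernstein inequality that we know. Inserting it in \cite{pavez2018} gives the simplest earlier proof known to us, but shortens only the quoted step. Compared to that proof, ours has no centering bound, no optimization in two regimes, no inversion, no covering lemma, no weights, and no separate treatment of the diagonal. The comparison of norms reduces to the fact that erasing a number cannot increase its absolute value.

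The tools that remain are classical. The exponential moment method is Bernstein's. Our Taylor estimate is a slightly weaker form of \cite[Lemma 1]{pinelis2022}, and estimates of this kind go back at least to Bennett \cite{bennett1962}. Subtracting the mean only after the exponential moment has been bounded is done in \cite[proof of Theorem 2.10]{boucheron2013} and \cite[Appendix A.1]{park2022}. The union bound over entries is standard for the maximum norm, and our bound on the norm of a product is the textbook one \cite{vershynin2018}. Our contribution is the reduction of the theorem to these few steps, all of which are carried out below.

\section{Problem formulation}
\label{sec_estimator}
\subsection{Notation}
Vectors and matrices are set in bold, $\odot$ is the entry-wise product, and $a\vee b=\max(a,b)$. For $0<q<\infty$ let $\Vert\mathbf{A}\Vert_q=(\sum_{i,j}|a_{ij}|^q)^{1/q}$, and let $\Vert\mathbf{A}\Vert_\infty=\max_{i,j}|a_{ij}|$. The spectral norm is $\Vert\mathbf{A}\Vert$. A nonzero covariance matrix $\bS$ has effective rank $\erank(\bS)=\tr(\bS)/\Vert\bS\Vert$.

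\subsection{Unbiased estimation}
Let $\mathbf{x}\in\mathbb{R}^n$ have mean zero and covariance matrix $\bS$. Let $\delta_1,\dots,\delta_n$ be Bernoulli variables with means $p_i\in(0,1]$, independent of one another and of $\mathbf{x}$. The data are independent copies $\mathbf{y}^{(1)},\dots,\mathbf{y}^{(T)}$ of
\begin{equation}\label{eq_model}
\mathbf{y}=\boldsymbol{\delta}\odot\mathbf{x}.
\end{equation}
The product $x_ix_j$ is observed with probability $\xi_{ij}=\E[\delta_i\delta_j]$, which is $p_i$ if $i=j$ and $p_ip_j$ otherwise. Since $\E[y_iy_j]=\xi_{ij}\Sigma_{ij}$, the matrix $\hS$ with entries
\begin{equation}\label{eq_estimator}
\widehat{\Sigma}_{ij}=\frac{1}{T}\sum_{k=1}^T\frac{y_i^{(k)}y_j^{(k)}}{\xi_{ij}}
\end{equation}
has expectation $\bS$.

\section{Estimation error}
\label{sec_error}
We measure the size of a random variable with the same norms as \cite{pavez2018}.
\begin{definition}[\cite{vershynin2018}]
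For $\alpha\in\{1,2\}$, let
\[
\Vert z\Vert_{\psi_\alpha}=\inf\{K>0:\E\exp(|z|^\alpha/K^\alpha)\le 2\}.
\]
The variable $z$ is sub-Gaussian if $\Vert z\Vert_{\psi_2}<\infty$, and sub-exponential if $\Vert z\Vert_{\psi_1}<\infty$.
\end{definition}
By monotone convergence, the infimum is attained when it is positive and finite, and it is zero only when $z=0$ almost surely. Define $\bH=(h_{ij})$ and $\hat p$ by
\[
h_{ij}=\frac{\Vert x_ix_j\Vert_{\psi_1}}{\xi_{ij}},\qquad \hat p=\min_i p_i .
\]

\begin{theorem}\label{th_main}
In the model (\ref{eq_model}), suppose that every $x_i$ is sub-Gaussian, and let $\eta>1$. With probability at least $1-2/\eta$,
\begin{equation}\label{eq_main}
\Vert\hS-\bS\Vert_q\le 2\Vert\bH\Vert_q\left\{\sqrt{\frac{2\log n+\log\eta}{T}}\vee\frac{2\log n+\log\eta}{T}\right\}
\end{equation}
for all $0<q\le\infty$ simultaneously. If in addition $\Vert x_i\Vert_{\psi_2}=\sigma\sqrt{\Sigma_{ii}}$ for all $i$, then for $q\ge2$,
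\begin{equation}\label{eq_rank}
\Vert\bH\Vert_q\le\frac{\sigma^2}{\hat p^2}\tr(\bS)=\frac{\sigma^2}{\hat p^2}\erank(\bS)\Vert\bS\Vert .
\end{equation}
\end{theorem}

Theorem \ref{th_main} contains both assertions of \cite[Theorem 1]{pavez2018}. Since $2(\sqrt u\vee u)\le\sqrt{4u}\vee4u$ for $u\ge0$, inequality (\ref{eq_main}) gives the first with universal constant $\gamma=4$. (For $\eta\le2$ that assertion is empty, so taking $\eta>1$ loses nothing.) Inequality (\ref{eq_rank}) is the second, with its factor $2$ removed.

For a fixed finite $q$, and in particular for the Frobenius norm, the factor $\log n$ is not needed.

\begin{proposition}\label{prop_free}
For each fixed $1\le q<\infty$, inequality (\ref{eq_main}) with $q$ in place of $2\log n$ holds with probability at least $1-2/\eta$.
\end{proposition}

\section{Active covariance estimation}
\label{sec_active}
Now let the probabilities $\mathbf{p}^{(k)}$ used for sample $k$ be a function of the earlier observations. We assume that, conditionally on those observations, $\mathbf{y}^{(k)}$ follows (\ref{eq_model}) with probabilities $\mathbf{p}^{(k)}$. The $k$-th term of (\ref{eq_estimator}) is then divided by the corresponding $\xi_{ij}^{(k)}$. The output of \cite[Algorithm 1]{pavez2018} has this form, with $\mathbf{p}^{(k)}$ constant on each batch.

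\begin{proposition}\label{prop_active}
Suppose that every $x_i$ is sub-Gaussian, and that $p_i^{(k)}\ge p_i$ for all $i$ and $k$, where the $p_i>0$ are fixed numbers. Form $\bH$ from these numbers. Then the adaptive estimator satisfies (\ref{eq_main}) for all $q$, with probability at least $1-2/\eta$.
\end{proposition}

The algorithm in \cite{pavez2018} does not impose such lower bounds. The proposition applies to it once they are added to the constraints of its update step.

\section{Proof of Theorem \ref{th_main}}
\label{sec_proof}
We begin with the size of $\bH$. Let $a_i=\Vert x_i\Vert_{\psi_2}$. Taking expectations in
\[
e^{|vw|}\le e^{(v^2+w^2)/2}\le\tfrac12\big(e^{v^2}+e^{w^2}\big),\qquad v=x_i/a_i,\quad w=x_j/a_j,
\]
gives $\Vert x_ix_j\Vert_{\psi_1}\le a_ia_j$, which is also true when $a_ia_j=0$. Thus $h_{ij}\le a_ia_j/\hat p^2<\infty$. For $q\ge2$ it follows that $\Vert\bH\Vert_q\le\Vert\bH\Vert_2\le\sum_i a_i^2/\hat p^2$, and this proves (\ref{eq_rank}).

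To prove (\ref{eq_main}), put
\[
u=\frac{2\log n+\log\eta}{T},\qquad t=\sqrt u\vee u,\qquad\lambda=\frac ut .
\]
Then $\lambda\le1$ because $t\ge u$, and $\lambda^2\le u$ because $t\ge\sqrt u$.

If $h_{ij}=0$, then $x_ix_j=0$ almost surely and entry $(i,j)$ has no error. For any other entry let $z=y_iy_j/\Vert x_ix_j\Vert_{\psi_1}$, and let $z^{(k)}$ be its value in sample $k$. By (\ref{eq_estimator}) and unbiasedness,
\[
d_{ij}:=\frac{\widehat\Sigma_{ij}-\Sigma_{ij}}{h_{ij}}=\frac1T\sum_{k=1}^T\big(z^{(k)}-\E z\big).
\]
Since $|y_iy_j|\le|x_ix_j|$, we have $\E e^{|z|}\le2$. Since $\lambda\le1$, we have $(\pm\lambda z)^r\le\lambda^2|z|^r$ for all integers $r\ge2$. The exponential series therefore gives
\begin{equation}\label{eq_taylor}
\E e^{\pm\lambda z}\;\le\;1\pm\lambda\E z+\lambda^2\E\big(e^{|z|}-1\big)\;\le\;1\pm\lambda\E z+u\;\le\;e^{\pm\lambda\E z+u}.
\end{equation}
Multiplying over the independent samples yields $\E e^{\pm\lambda Td_{ij}}\le e^{Tu}$. By Markov's inequality and $\lambda t=u$,
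\begin{equation}\label{eq_markov}
\Prob(\pm d_{ij}>2t)\le e^{Tu-2\lambda tT}=e^{-Tu}=\frac{1}{n^2\eta}.
\end{equation}
There are at most $2n^2$ choices of an entry and a sign. So with probability at least $1-2/\eta$ we have $|\widehat\Sigma_{ij}-\Sigma_{ij}|\le2t\,h_{ij}$ for all $i,j$, and hence $\Vert\hS-\bS\Vert_q\le2t\Vert\bH\Vert_q$ for every $q$. \qed

\section{Proof of Propositions \ref{prop_free} and \ref{prop_active}}
\label{sec_ext}
Each proof changes one step of Section \ref{sec_proof}.

\begin{proof}[Proof of Proposition \ref{prop_free}]
We replace the union bound by Jensen's inequality. Put $u=(q+\log\eta)/T$ and define $t$ and $\lambda$ from $u$ as before. Estimate (\ref{eq_taylor}) still holds, and gives $\E e^{\lambda T|d_{ij}|}\le2e^{Tu}$. We may assume $\bH\ne\mathbf{0}$. Let $R=\Vert\hS-\bS\Vert_q/\Vert\bH\Vert_q$, and take the weights $\alpha_{ij}=h_{ij}^q/\Vert\bH\Vert_q^q$ of \cite{pavez2018}. With sums over the entries where $h_{ij}>0$, we have $\sum\alpha_{ij}=1$ and $R^q=\sum\alpha_{ij}|d_{ij}|^q$.

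The function $f(v)=\exp(v^{1/q}\vee q)$ is convex on $[0,\infty)$. Indeed, it is constant up to $v=q^q$, and beyond that point its derivative is $w^{1-q}e^w/q$ with $w=v^{1/q}>q$, which is positive and increasing. Hence
\[
\E e^{\lambda TR}\le\E f\big((\lambda TR)^q\big)\le\sum\alpha_{ij}\E f\big(|\lambda Td_{ij}|^q\big)\le e^q+2e^{Tu}\le3e^{Tu}.
\]
Markov's inequality gives $\Prob(R>2t)\le3e^{-Tu}=3e^{-q}/\eta\le2/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_active}]
We replace independence by conditioning, as is usual for martingales. For $h_{ij}>0$ let $z^{(k)}=y_i^{(k)}y_j^{(k)}/(\xi_{ij}^{(k)}h_{ij})$, so that $Td_{ij}=\sum_k(z^{(k)}-\Sigma_{ij}/h_{ij})$. Given the earlier observations, $z^{(k)}$ has mean $\Sigma_{ij}/h_{ij}$, and $e^{|z^{(k)}|}$ has mean at most $2$ because $\xi_{ij}^{(k)}h_{ij}\ge\Vert x_ix_j\Vert_{\psi_1}$. Thus (\ref{eq_taylor}) holds conditionally. Taking conditional expectations for $k=T,\dots,1$ in turn gives $\E e^{\pm\lambda Td_{ij}}\le e^{Tu}$. From (\ref{eq_markov}) on, the proof is unchanged.
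\end{proof}

\section{Conclusion}
\label{sec_conclusion}
We proved the error bound of Pavez and Ortega from the definitions, with explicit constants. After the error is divided by $\bH$, the probabilistic part of the proof consists of (\ref{eq_taylor}), (\ref{eq_markov}) and a union bound. The effective rank bound follows by comparing $\bH$ with a rank one matrix. The proof of (\ref{eq_main}) uses the sampling model only through unbiasedness, independence of the samples, and $|y_i|\le|x_i|$, and it carries over to adaptive sampling with probabilities bounded below.

\end{document}
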